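# The Price of Consistency for Bounded Learners

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Juba and Williams showed that uniformly random examples teach an $n$-bit concept to any consistent on-line learner with $s$ bits of state, at a cost of $O(sn)$ mistakes with high probability. We ask how good such a guarantee can be for standard concept classes, and how much is gained by relaxing consistency. Throughout, labels are noise-free, hypotheses may be arbitrary functions, and only the state kept between trials is charged. We prove the following.

• Every deterministic consistent learner for decision lists or halfspaces with $s$ bits of state makes $\lfloor\Omega(2^n/s)\rfloor$ mistakes, with probability $0.99$, on uniformly random examples of some conjunction. Making polynomially many mistakes thus requires nearly as much state as memorizing the truth table.

• Suppose a learner for either class, possibly randomized, has $s$ bits of state, makes at most $M$ mistakes in any order of examples, and mislabels at most $k$ past instances at any time. Then
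$$(s+1)(\min\{s,M\}+1)(k+1)=\Omega(2^n).$$

• This trade-off is achievable, up to factors polynomial in $n$, for *every* class of $2^{\mathrm{poly}(n)}$ concepts. In particular, every class $\mathcal H$ has a consistent learner that stores only $O(\sqrt{2^n\log|\mathcal H|})$ examples, however long the sequence is. These learners are deterministic but not time-efficient.

• For unions of $j+1$ intervals, with $j+k\le 2^{n-22}$, the state needed to mislabel at most $k$ past instances is $\Theta(j\sqrt{2^n/(j+k)})$ bits.

**Categories and Subject Descriptors.** F.2.3 [Analysis of Algorithms and Problem Complexity]: Tradeoffs among Complexity Measures; I.2.6 [Artificial Intelligence]: Learning

**General Terms.** Theory

## 1. INTRODUCTION

In 1989, McCloskey and Cohen [13] trained a neural network to add one to a digit, and then trained it to add two. The second lesson erased the first. A learner is called *consistent* if this never happens to it: its current hypothesis always agrees with every example it has seen.

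Juba and Williams [10] discovered that consistency and small memory together make a learner easy to teach. If a consistent learner keeps $s$ bits of state, then with probability $1-\delta$ it makes only $O(s(n+\log\frac1\delta))$ mistakes on uniformly random $n$-bit examples. The teacher needs to know nothing else about it. They point out that conjunctions, bounded-width CNF formulas and low-degree polynomials have consistent learners with polynomial state. They also note that many familiar algorithms are not consistent, mention decision lists as a success of size-based analysis in the batch setting, and ask whether their results extend to a wider family of learners.

How far this theory reaches depends on what consistency costs. How much must a learner remember in order to be consistent? How many mistakes does consistency force on it? Does it help to excuse a few errors on old examples? We answer these questions, up to polynomial factors, for decision lists and halfspaces, and we show that no class of comparable size is harder.

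### 1.1 Our Results

A *punctured subcube* is a set $B\setminus C$, where $B$ is a subcube of $\{0,1\}^n$ and $C\subseteq B$ is a subcube or is empty. Every punctured subcube is both a decision list and a halfspace. A learner is *$s$-bounded* if its states have at most $s$ bits. (Section 2 gives full definitions.)

Our first result uses the same learners and the same teacher as [10]. It applies to every consistent learner for the class, including one designed for this teacher.

**THEOREM 1.1.** (SMALL CONSISTENT LEARNERS MAKE MANY MISTAKES ON RANDOM EXAMPLES.) *Let $\mathcal H$ contain all punctured subcubes, let $\mathcal A$ be a deterministic $s$-bounded learner that is consistent on $\mathcal H$, and let $0<\gamma<1$. There is a conjunction $h$ such that, on an infinite sequence of independent uniformly random examples of $h$, with probability at least $1-\gamma$ the number of mistakes of $\mathcal A$ is at least*
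$$\left\lfloor \frac{\gamma^4\,2^n}{1024\,s}\right\rfloor .$$

For these classes, then, the upper bound $O(sn)$ is accompanied by a lower bound that *grows* as the state shrinks. Consistency is the cause. The halving algorithm [11], run so that it stores only its mistakes, learns decision lists with $O(n\log n)$ mistakes and $O(n^2\log n)$ bits. A consistent learner with the same mistake bound needs $\Omega(2^n/(n\log n))$ bits.

One might hope that a little slack removes the difficulty. Call a learner *$k$-forgetful* if its hypothesis never mislabels more than $k$ of the instances it has seen. Consistency is the case $k=0$. In the next theorem the examples may come in any order, and intervals refer to the lexicographic order.

**THEOREM 1.2.** (STATE, MISTAKES AND FORGETTING CANNOT ALL BE SMALL.) *Let $\mathcal A$ be a possibly randomized, $s$-bounded, $k$-forgetful learner for $\mathcal H$ with mistake bound $M\le\infty$.*

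1. *If $\mathcal H$ contains all punctured subcubes, then*
$$(s+1)(\min\{s,M\}+1)(k+1)\ge 2^{n-20}.$$
2. *If $\mathcal H$ contains all unions of at most $j+1$ intervals, where $j\ge1$, then*
$$(s+j)(\min\{s,M\}+j)(k+j)\ge j^2\,2^{n-20}.$$

So every polynomial-state learner for decision lists forgets $2^n/\mathrm{poly}(n)$ instances on some sequence. Moreover, $s+k=\Omega(2^{n/3})$ always. An extension of [10] to forgetful learners with a bound of the form $\mathrm{poly}(s,k,n)$ would therefore give only exponential guarantees for decision lists.

Punctured subcubes are very simple concepts, and one might expect a richer class, such as polynomial-size circuits, to force a consistent learner to memorize almost everything. Our main construction shows that no class of that size does.

**THEOREM 1.3.** (EVERY CLASS ACHIEVES THE TRADE-OFF.) *Let $\mathcal H$ be any class of concepts on $\{0,1\}^n$, and let $d=\max\{1,\ln|\mathcal H|\}$. Suppose that $S\ge M\ge16d$, $k\ge0$, and*
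$$S\cdot M\cdot(k+d)\ \ge\ 2^{11}d^2\,2^n .$$
*Then $\mathcal H$ has a deterministic $k$-forgetful learner with mistake bound $M$ whose state is a list of at most $S$ examples. In particular, $\mathcal H$ has a consistent learner that stores at most $46\sqrt{d\,2^n}$ examples and makes at most that many mistakes.*

This learner is $(n+1)S$-bounded. It enumerates $\mathcal H$ and the domain, so it is not time-efficient.

Theorem 1.3 shows that Theorem 1.1 is nearly tight. For $46(n+1)\sqrt{d\,2^n}\le s\le 2^n$, it gives an $s$-bounded consistent learner that makes $O(nd\,2^n/s)$ mistakes in every order. It also bears on a remark in [10], that the results there are nontrivial only for classes that can be learned consistently with $o(2^n/n)$ bits. Every class with $\log|\mathcal H|=o(2^n/n^4)$ turns out to qualify.

Together, Theorems 1.2 and 1.3 identify all achievable exponents.

**COROLLARY 1.1.** *For each $n$, let $\mathcal H_n$ contain all punctured subcubes and have size at most $2^{\mathrm{poly}(n)}$. (Decision lists and halfspaces are examples.) Fix constants $e_s,e_M,e_k\ge0$. There are learners for $\mathcal H_n$ whose state, mistake bound and forgetting are at most $\mathrm{poly}(n)$ times $2^{e_sn}$, $2^{e_Mn}$ and $2^{e_kn}$, respectively, if and only if*
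$$e_s+\min\{e_s,e_M\}+e_k\ \ge\ 1 .$$

Finally, for intervals we remove the polynomial slack between state and forgetting.

**THEOREM 1.4.** (TIGHT STATE BOUNDS FOR UNIONS OF INTERVALS.) *Let $j\ge1$, $k\ge0$ and $j+k\le2^{n-22}$. The least $s$ for which unions of at most $j+1$ intervals have an $s$-bounded $k$-forgetful learner is $\Theta\big(j\sqrt{2^n/(j+k)}\big)$, with or without randomization.*

### 1.2 Existing bounds on the memory of learners

The closest earlier work is that of Chen, Papadimitriou and Peng [4] on continual learning. They prove that a one-pass learner, even with arbitrary hypotheses, needs memory linear in the number of tasks it must retain, provided the domain is a large enough polynomial in that number. The warm-up in their Section 1.2.1 outlines an $\Omega(\sqrt N)$ bound on a domain of size $N$. Up to exchanging the labels, their hard concepts are the blocks with holes that we use, and the two-phase sequence in our Section 3.2 is a variant of theirs.

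The $\Omega(2^{n/2})$ state bound contained in Theorem 1.2 should therefore be credited to [4]. Our dependence on $k$ comes from enlarging their holes. To our knowledge, the trade-off between state and mistakes is new, as are its validity under uniformly random examples and the matching learner for all classes. That learner shows that the square root in their warm-up is the true limit in terms of the domain size.

Floyd [7] studied on-line learners that store few examples. Helmbold, Sloan and Warmuth [9] gave both full-memory and space-efficient algorithms for nested differences of intersection-closed classes, of which punctured subcubes are a special case.

A general way to stay consistent is to store enough examples to determine the set of surviving concepts. The number required is governed by the star number [8]; see Cherapanamjeri et al. [5] for a treatment in terms of space. This number is $2^n$ for any class containing the singletons and the empty concept. Theorem 1.3 improves on it almost quadratically for decision lists and halfspaces.

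Other lower bounds, such as those of Raz [14] and Brown, Bun and Smith [2], concern the memory needed to generalize from a limited number of random examples. There the memory bounds are polynomial in $n$, and no requirement is placed on individual past examples.

### 1.3 Compression, generalization and weighted voting

A theme of [10], going back to Occam's razor [1], is that a learner which compresses its data must generalize. Our lower bounds exploit the fact that generalizing is dangerous for a consistent learner: it may overwrite an example that the learner no longer remembers. The proof of Theorem 1.1 adapts the definition in [10] of what a state *knows*.

Our learner is a weighted vote [12] that borrows two further ideas. Committing to a label only when the vote is nearly unanimous is the rule used by Sayedi, Zadimoghaddam and Blum [16] to trade mistakes against abstentions. *Raising* the weights of concepts whose dissent has been ignored is the idea behind the deterministic apple-tasting algorithm of Chase and Mehalel [3].

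We apply such updates to the instances of the domain, in an order the learner chooses, without waiting for them to arrive. The weights can then be recomputed from the stored examples, and so they occupy no state. A second layer of updates, which withdraws commitments, gives the trade-off with forgetting.

## 2. PRELIMINARIES AND DEFINITIONS

Write $N=2^n$. A *concept* is a function $h:\{0,1\}^n\to\{0,1\}$, which we identify with the set $h^{-1}(1)$. A sequence of examples $(x,y)$ is *realizable* if some *target* $h\in\mathcal H$ has $y=h(x)$ for all of them.

**DEFINITION 2.1** (ON-LINE LEARNERS [10]). *A deterministic learner consists of an initial state and two functions, `EVAL` and `UPDATE`. In each trial it receives an instance $x$, predicts $\mathtt{EVAL}(\sigma,x)$ from its state $\sigma$, receives the label $y$, and moves to $\mathtt{UPDATE}(\sigma,x,y)$. Its current* hypothesis *is $\mathtt{EVAL}(\sigma,\cdot)$. For $s\ge1$, it is* $s$-bounded *if its states are binary strings of length at most $s$.*

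**DEFINITION 2.2** (MISTAKES AND FORGETTING). *A learner for $\mathcal H$ has* mistake bound *$M$ if it makes at most $M$ wrong predictions on every realizable sequence. An instance is* forgotten *if it has appeared and the current hypothesis mislabels it. The learner is* $k$-forgetful *if at most $k$ distinct instances are forgotten at the end of every finite realizable sequence. It is* consistent on $\mathcal H$ *if it is $0$-forgetful.*

A *randomized* learner may also consult a random string $R$ and the trial number, at no cost in state. For such a learner, $M$ and $k$ bound expectations over $R$ on each fixed sequence.

A *decision list* [15] tests a sequence of literals, and outputs the label attached to the first one that holds, or else a default label. There are $2^{O(n\log n)}$ decision lists and $2^{O(n^2)}$ halfspaces on $\{0,1\}^n$.

Both classes contain every subcube. For subcubes $C\subseteq B$, the set $B\setminus C$ is computed by the following list: output $0$ if a literal defining $B$ fails, then output $1$ if one of the further literals defining $C$ fails, and otherwise output $0$. If $u(x)$ and $v(x)$ count the failures of these two kinds, then $B\setminus C$ is also the halfspace $v(x)-n\,u(x)\ge1$.

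An $s$-bounded learner has fewer than $2^{s+1}\le e^{2s}$ states. We use the state bound only through the following standard inequality, which is proved in the appendix. Here $\mathrm{TV}$ denotes total variation distance.

**LEMMA 2.1.** *Let $Y_1,\dots,Y_m$ be independent random variables with finite ranges, and let $\sigma$ be a jointly distributed variable with at most $e^{2s}$ values. Let $Y_i'$ be a copy of $Y_i$ that is independent of $\sigma$. Then*
$$\frac1m\sum_{i=1}^m \mathrm{TV}\big((Y_i,\sigma),(Y_i',\sigma)\big)\le\sqrt{s/m}.$$
*Hence, for functions $F_i$ with values in $[0,1]$, the averages over $i$ of $\mathbb E F_i(Y_i,\sigma)$ and of $\mathbb E F_i(Y_i',\sigma)$ differ by at most $\sqrt{s/m}$.*

## 3. LOWER BOUNDS FOR LEARNERS OF BOUNDED STATE

### 3.1 Random examples force many mistakes

Divide the domain into many more than $s$ blocks. After a run of negative examples, the learner cannot recall which blocks they came from. If one block then starts to produce positive examples, most new instances of that block might be old negative examples, as far as the learner can tell. Consistency makes it predict $0$ on them.

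**REMINDER OF THEOREM 1.1.** *Every deterministic $s$-bounded learner that is consistent on a class containing the punctured subcubes makes at least $\lfloor\gamma^4N/(1024s)\rfloor$ mistakes, with probability at least $1-\gamma$, on uniformly random examples of some conjunction.*

PROOF. Let $q$ be the least power of two with $q\ge256s/\gamma^4$, so $q<512s/\gamma^4$. If $q>N$, the claimed bound is $0$. Otherwise, partition the domain into $q$ subcubes of size $b=N/q$, called *blocks*. Put $\lambda=\gamma/2$.

Let each instance arrive at the times of its own independent Poisson process of rate $\lambda/b$. Listed in order of arrival, the instances form an independent uniform sequence.

Let $\sigma$ be the state reached when the arrivals in the time interval $[0,1]$ are all given to the learner with label $0$. For each block $B$, let $Y_B$ be the set of its instances that arrive in $[0,1]$. These sets are independent. Write $P$ for the law of $\sigma$. By Lemma 2.1, we can fix a block $B$ such that
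$$\sum_{A\subseteq B}\Pr[Y_B=A]\cdot\mathrm{TV}(P_A,P)\le\sqrt{s/q}\le\gamma^2/16, \tag{1}$$
where $P_A$ is the law of $\sigma$ given $Y_B=A$. The target will be the conjunction $B$.

Since $\lambda\le1/2$, we have $\Pr[Y_B=\emptyset]=e^{-\lambda}\ge1/2\ge\lambda/2$. For each $x\in B$,
$$\Pr[Y_B=\{x\}]=e^{-\lambda}(e^{\lambda/b}-1)\ge\frac{\lambda}{2b}.$$
Keeping only these terms of (1) and applying the triangle inequality gives
$$\frac1b\sum_{x\in B}\mathrm{TV}(P_\emptyset,P_{\{x\}})\le\frac2\lambda\cdot\frac{\gamma^2}{16}=\frac\gamma4. \tag{2}$$

Say that a state *suspects* $x\in B$ if it has positive probability under $P_{\{x\}}$. A state drawn from $P_\emptyset$ fails to suspect $x$ with probability at most $\mathrm{TV}(P_\emptyset,P_{\{x\}})$. By (2) and Markov's inequality, it suspects at least $b/2$ instances with probability at least $1-\gamma/2$. Also, $\Pr[Y_B\ne\emptyset]\le\lambda=\gamma/2$. So with probability at least $1-\gamma$, the set $Y_B$ is empty and $\sigma$ suspects at least $b/2$ instances.

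Suppose this event occurs. All true labels up to time $1$ are then $0$, so the learner really is in state $\sigma$ at time $1$. Let $x$ be a suspected instance. Almost surely it arrives eventually. Let $v$ be the sequence of examples after time $1$ and before the first arrival of $x$.

Because $\sigma$ suspects $x$, some sequence $u$ of negative examples leads to $\sigma$, contains $x$, and contains no other instance of $B$. The concatenation $uv$ is realized by the punctured subcube $B\setminus\{x\}$, and it contains $(x,0)$. By consistency, the learner predicts $0$ on $x$ after $uv$. But its state after $uv$ is exactly its state in the actual run when $x$ first arrives, and there the label is $1$.

The learner thus errs on every suspected instance. There are at least $b/2=N/(2q)>\gamma^4N/(1024s)$ of them. □

### 3.2 Forgetful and randomized learners

Let $q,j,b,c$ be positive integers with $qjbc\le N$. Divide the first $qjbc$ instances into $q$ equal intervals, called *blocks*. Divide each block into $j$ equal intervals, called *rows*, and each row into $b$ intervals of length $c$, called *cells*.

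**DEFINITION 3.1** (BLOCKS WITH HOLES; CF. [4]). *A* block with holes *is a concept obtained from one block by removing one cell from each of its rows.*

Such a concept is a union of at most $j+1$ intervals. If $j=1$ and $b,c$ are powers of two, it is a punctured subcube.

**LEMMA 3.1.** *Let $\mathcal A$ be a randomized, $s$-bounded, $k$-forgetful learner for blocks with holes, with mistake bound $M$. If $qj\ge256s$, $jc\ge8k$, and $16$ divides $b$, then $\min\{s,M\}\ge jb/64$.*

PROOF. Put $L=jb/16$, so that $L\ge j$. Make the following choices, independently of the learner's random string $R$.

1. In each of the $qj$ rows $\rho$, independently choose a uniform cell $Y_\rho$ to be its *hole*.
2. For each block $g$, independently choose $L$ uniform non-hole cells $C^g_1,\dots,C^g_L$ of $g$, with replacement.
3. Independently of the above, choose a uniform block $G$ and independent uniform permutations $\pi_1,\dots,\pi_L$ of $\{1,\dots,c\}$.

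First present all instances of all $qj$ holes, in lexicographic order, with label $0$. Call the resulting state $\sigma$. Then run $L$ rounds. In round $t$, present the instances of $C_t:=C^G_t$, in the order $\pi_t$, with label $1$. The whole sequence is realized by $G$ minus its holes.

For a cell $C$, let $f_r(C)$ be the fraction of $C$ that the hypothesis labels $1$ after $r$ rounds. Let $\varphi_r$ be the expected average of $f_r$ over the holes of $G$, and let $\mu_r$ be its expected average over the other cells of $G$. The $jc$ instances in the holes of $G$ have all appeared with label $0$, so
$$\varphi_r\le k/(jc)\le1/8 .$$
We first show that, in order to protect the holes, the learner must reject most of the block.

**CLAIM 1.** *For $0\le r\le L$, we have $\mu_r\le1/3$.*

Let $Z$ consist of $R$, the permutations, and the cells $C^g_t$ for *all* blocks $g$ and all $t\le r$. Let $U_\rho$ be the set of cells of row $\rho$ that do not occur in $Z$. Every assignment of holes with $Y_\rho\in U_\rho$ for all $\rho$ gives the cells listed in $Z$ the same probability, namely $(j(b-1))^{-qr}$. Every other assignment gives them probability $0$. Hence, given $Z$, the holes are independent, and $Y_\rho$ is uniform on $U_\rho$.

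Let $f^g$ be the function that $f_r$ would be if $G$ were $g$. It is determined by $Z$ and $\sigma$. Write $g(\rho)$ for the block containing row $\rho$. Since $G$ is independent of $Z$, $\sigma$ and the holes,
$$\varphi_r=\mathbb E\ \frac1{qj}\sum_\rho f^{g(\rho)}(Y_\rho).$$
Applying Lemma 2.1 to the $qj$ holes, conditionally on $Z$, yields
$$\mathbb E\ \frac1{qj}\sum_\rho\frac1{|U_\rho|}\sum_{C\in U_\rho}f^{g(\rho)}(C)\ \le\ \varphi_r+\sqrt{\frac s{qj}}\ \le\ \varphi_r+\frac1{16}.$$

Averaging over all of row $\rho$, instead of over $U_\rho$, adds at most $(b-|U_\rho|)/b$. At most $r$ cells of each block occur in $Z$, so these additions average to at most $r/(jb)\le1/16$. The expected average of $f_r$ over all cells of $G$ therefore satisfies
$$\Big(1-\frac1b\Big)\mu_r+\frac{\varphi_r}b\le\varphi_r+\frac18 .$$
Since $b\ge16$, this gives $\mu_r\le\varphi_r+2/15\le1/3$, proving the claim.

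*Mistakes.* Condition on $R$, the holes, $G$ and the first $r<L$ rounds. The first instance of round $r+1$ is a uniform positive instance of the target. Overall, it causes a mistake with probability $1-\mu_r\ge2/3$. Hence $M\ge2L/3$.

*State.* Given $R$, the holes and $G$, the cells $C_1,\dots,C_L$ are independent uniform non-hole cells of $G$, and the final state determines $f_L$. By Lemma 2.1,
$$\mathbb E\ \frac1L\sum_{t=1}^Lf_L(C_t)\le\mu_L+\sqrt{s/L}\le\frac13+\sqrt{s/L}. \tag{3}$$

On the other hand, $\sum_t(1-f_L(C_t))$ is at most $1/c$ times the number of forgotten instances, plus the number of rounds that repeat an earlier cell. The first term has expectation at most $k/c\le j/8\le L/8$. The second has expectation at most $\binom L2/(j(b-1))\le L/30$.

So the left side of (3) is at least $1-\frac18-\frac1{30}>\frac56$. It follows that $\sqrt{s/L}\ge1/2$, and so $s\ge L/4$. Both $s$ and $M$ are therefore at least $L/4=jb/64$. □

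**REMINDER OF THEOREM 1.2.** *An $s$-bounded $k$-forgetful learner with mistake bound $M$ for unions of at most $j+1$ intervals satisfies $(s+j)(\min\{s,M\}+j)(k+j)\ge2^{-20}j^2N$. For punctured subcubes, the same holds with $j=1$.*

PROOF. Put $m=\min\{s,M\}$. Let $q,b,c$ be the least powers of two such that
$$q\ge\frac{256(s+j)}j,\qquad b\ge\frac{64(m+j)}j,\qquad c\ge\frac{8(k+j)}j .$$
If $qjbc\le N$, then the class contains the blocks with holes for these parameters. Lemma 3.1 would give $m\ge jb/64\ge m+j$, which is impossible. Hence
$$N<qjbc<512\cdot128\cdot16\cdot\frac{(s+j)(m+j)(k+j)}{j^2},$$
and $512\cdot128\cdot16=2^{20}$. □

## 4. LEARNERS THAT MEET THE LOWER BOUNDS

### 4.1 A learner for every concept class

A learner can safely discard an example if it has already committed to the right label for that instance. Our learner makes such commitments, which we call *pins*, whenever a weighted vote of the surviving concepts is nearly unanimous.

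The danger is that the target may be outvoted many times, because each wrong pin may later cost a stored example. We prevent this by increasing the weight of a concept each time it is outvoted. When forgetting is allowed, we also *release* a pin once the vote has turned heavily against it, and again we increase the weights of the concepts on the losing side.

**The algorithm.** The parameters are two thresholds, $0<\alpha\le1/4$ and $0\le\beta\le1/4$, and two rates, $\eta,\theta\in[0,1]$.

A *configuration* gives each $h\in\mathcal H$ a weight $w(h)\ge0$, and gives each instance a status: *fresh*, *pinned* or *released*. An instance that is not fresh has a *pin label* $\ell(x)$, which never changes. Write
$$W=\sum_{h}w(h),\qquad p(x,y)=\frac1W\sum_{h:\,h(x)=y}w(h).$$

To *settle* a configuration, apply the following rules for as long as possible, always to the lexicographically first instance that qualifies.

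- **Pin.** If $x$ is fresh and $p(x,1-y)\le\alpha$ for some label $y$, make $x$ pinned and set $\ell(x)=y$. Multiply $w(h)$ by $1+\eta$ for every $h$ with $h(x)\ne\ell(x)$.
- **Release.** If $x$ is pinned and $p(x,\ell(x))\le\beta$, make $x$ released. Multiply $w(h)$ by $1+\theta$ for every $h$ with $h(x)=\ell(x)$.

Settling terminates, since each instance changes status at most twice. The learner starts with all weights equal to $1$ and all instances fresh, and settles. It then runs as follows.

- `EVAL`: If $x$ is pinned, predict $\ell(x)$. Otherwise predict a label $y$ with $p(x,y)\ge1/2$, breaking ties toward $0$.
- `UPDATE` on $(x,y)$: If $x$ is fresh or the prediction was wrong, *store* $(x,y)$, set $w(h)=0$ for every $h$ with $h(x)\ne y$, and settle. Otherwise do nothing.

The configuration changes only when an example is stored, so it can be recomputed by replaying the stored examples in order. *The state is just this list.*

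Fix a realizable sequence with target $h^*$. Call a concept *live* if its weight is positive. The target is always live, so $W>0$.

**PROPOSITION 1.** *Between trials, every instance that has appeared is either released or pinned with its correct label. Moreover, the learner makes at most one mistake on each instance.*

PROOF. Suppose $(x,y)$ is stored. From then on, $p(x,1-y)=0$. After settling, $x$ cannot be fresh, since it would qualify for Pin. It cannot be pinned with label $1-y$, since it would qualify for Release. So from then on it is either pinned with label $y$ or released, and in both cases the prediction is $y$. Every mistake is stored, so the second statement follows.

If $(x,y)$ appears and is not stored, then $x$ is not fresh and was predicted correctly. Thus it is released or pinned with label $y$. The only possible later change is a release. □

For a concept $h$, define
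$$u(h)=\#\{x\text{ not fresh}:h(x)\ne\ell(x)\},\qquad v(h)=\#\{x\text{ released}:h(x)=\ell(x)\}.$$
These count the pins and the releases at which $h$ was on the losing side.

The stored examples are of three kinds. Let $a$ count those that were predicted correctly, $m_1$ the mistakes on pinned instances, and $m_2$ the other mistakes. A single inequality controls all five quantities.

**LEMMA 4.1.** *Between trials, every live concept $h$ satisfies*
$$\Big(\frac\eta2-\beta\theta\Big)u(h)+\Big(\frac12-\beta\Big)\theta\,v(h)+\alpha a+\beta m_1+\frac{m_2}2\ \le\ d+\alpha\eta N. \tag{4}$$

PROOF. Before the first settling, $W=|\mathcal H|\le e^d$. A pin multiplies $W$ by at most $1+\alpha\eta$, and there are at most $N$ pins. A release multiplies $W$ by at most $1+\beta\theta$. Let $F$ be the number of releases so far.

Every trial begins in a settled configuration. Consider the fraction of $W$ that is set to zero when $(x,y)$ is stored.

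- If the prediction was correct, then $x$ was fresh and did not qualify for Pin. The fraction is $p(x,1-y)>\alpha$.
- If the prediction was wrong and $x$ was pinned, then $x$ did not qualify for Release. The fraction is $p(x,\ell(x))>\beta$.
- For any other mistake, the fraction is at least $1/2$.

Therefore
$$\ln W\le d+\alpha\eta N+\beta\theta F-\alpha a-\beta m_1-m_2/2 .$$

A live concept has weight $w(h)=(1+\eta)^{u(h)}(1+\theta)^{v(h)}$. Since $\ln(1+z)\ge z/2$ on $[0,1]$,
$$\ln W\ge\ln w(h)\ge\frac{\eta\,u(h)+\theta\,v(h)}2 .$$

Finally, each released instance is counted by either $u(h)$ or $v(h)$, so $F\le u(h)+v(h)$. These three inequalities give (4). □

**REMINDER OF THEOREM 1.3.** *If $S\ge M\ge16d$ and $SM(k+d)\ge2^{11}d^2N$, then $\mathcal H$ has a deterministic $k$-forgetful learner with mistake bound $M$ that stores at most $S$ examples.*

PROOF. We choose the parameters according to the size of $k$.

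*Case 1: $k<32d$.* Here the learner will be fully consistent. The hypothesis gives $SM\ge2^{11}dN/33\ge32dN$. Set
$$\alpha=\frac{4d}S,\qquad\eta=\frac{8d}M,\qquad\beta=\theta=0 .$$
These lie in the allowed ranges, and $\alpha\eta N\le d$. For the target, (4) gives
$$\frac\eta2\,u(h^*)+\alpha a+\frac{m_2}2\le2d .$$
Thus $u(h^*)\le M/2$ and $m_2\le4d\le M/4$. Since $\alpha\le1/2$, we also have $a+m_2\le2d/\alpha=S/2$.

By Proposition 1, the mistakes on pinned instances occur at distinct instances. Each has a wrong pin label, so $m_1\le u(h^*)\le M/2$. Hence there are at most $M$ mistakes, and at most $S/2+M/2\le S$ stored examples.

Since $\beta=0$, an instance $x$ is released only when every live concept, including $h^*$, labels it $1-\ell(x)$. All later predictions on $x$ are then correct. By Proposition 1, no instance is ever forgotten.

*Case 2: $k\ge32d$.* Now $k\ge(k+d)/2$, so $SMk\ge2^{10}d^2N$. Set
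$$\alpha=\frac{2d}S,\qquad\beta=\frac{2d}M,\qquad\theta=\frac{32d}k,\qquad\eta=2\beta\theta .$$
These lie in the allowed ranges, with $\alpha\le\beta\le1/8$, and
$$\alpha\eta N=\frac{256\,d^3N}{SMk}\le d .$$
The coefficient of $u(h)$ in (4) vanishes. So for every live $h$,
$$\frac\theta4\,v(h)+\alpha a+\beta m_1+\frac{m_2}2\le2d .$$
The number of stored examples is therefore $a+m_1+m_2\le2d/\alpha=S$, and the number of mistakes is $m_1+m_2\le2d/\beta=M$. Moreover, $v(h)\le8d/\theta=k/4$ for every live $h$.

It remains to bound forgetting. If a live $h$ disagrees with $h^*$ on a released instance $x$, then one of the two agrees with $\ell(x)$. So they disagree on at most $v(h)+v(h^*)\le k/2$ released instances. Averaging over $h$ with the current weights gives
$$\sum_{x\text{ released}}p\big(x,1-h^*(x)\big)\le k/2 .$$
By Proposition 1, every forgotten instance is released. Since it is mislabeled, it contributes at least $1/2$ to this sum. Hence at most $k$ instances are forgotten.

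In both cases, we let the learner ignore any example that would make its list longer than $S$ or make $W=0$. This never happens on a realizable sequence, and it enforces the state bound on all other sequences.

For the last statement of Theorem 1.3, take $k=0$ and $S=M=46\sqrt{dN}$. This is allowed because $46^2>2^{11}$ and $d\le N$. □

PROOF OF COROLLARY 1.1. Necessity follows from Theorem 1.2(1). For sufficiency, apply Theorem 1.3 with
$$S=46d\,2^{e_sn},\qquad M=46d\,2^{\min\{e_s,e_M\}n},\qquad k=2^{e_kn}.$$
Here $d\le\mathrm{poly}(n)$, and each stored example takes $n+1$ bits. □

### 4.2 Unions of intervals

A single interval can be learned consistently with $O(n)$ bits, by keeping the leftmost and rightmost positive examples. With two intervals, the cost jumps to $\Theta(2^{n/2})$.

**REMINDER OF THEOREM 1.4.** *If $j\ge1$ and $j+k\le2^{-22}N$, then the state needed by a $k$-forgetful learner for unions of at most $j+1$ intervals is $\Theta\big(j\sqrt{N/(j+k)}\big)$ bits.*

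PROOF. Theorem 1.2(2) gives $s+j\ge2^{-10}j\sqrt{N/(j+k)}$. The right side is at least $2j$, so $s$ is at least half of it.

For the upper bound, put $c=\lfloor k/(4j)\rfloor+1$ and $b=\lceil\sqrt{N/(jc)}\rceil$. Divide the domain into cells of $c$ consecutive instances, and group these into blocks of $b$ consecutive cells. The last cell and the last block may be shorter.

For each block, the learner records the first label it sees there as the block's *default*. When an example contradicts the default, the learner allocates a $b$-bit table for the block, if there is none yet, and marks the example's cell. It predicts the default on unmarked cells, the opposite label on marked cells, and $0$ on blocks it has not visited.

The target changes value at most $2(j+1)\le4j$ times. Only a block on which it is nonconstant can receive a table, so there are at most $4j$ tables. We keep them in block order, together with three bits per block: whether it was visited, its default, and whether it has a table. Since $(j+k)/5\le jc\le N$, the total number of bits is at most
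$$3\lceil N/(bc)\rceil+4jb=O\big(\sqrt{jN/c}\big)=O\big(j\sqrt{N/(j+k)}\big).$$

A cell on which the target is constant is labeled correctly from its first example onward. At most $4j$ cells are nonconstant. The hypothesis is constant on each of them, so it mislabels at most $c-1$ instances there. At most $4j(c-1)\le k$ instances are forgotten. □

## 5. CONCLUSION

For decision lists and halfspaces, a deterministic consistent learner needs about $2^{n/2}$ bits to exist at all, and about $2^n$ bits to make polynomially many mistakes under the random teacher of [10]. For arbitrary orders of examples, we have determined the full trade-off with forgetting up to polynomial factors, and shown that every class of $2^{\mathrm{poly}(n)}$ concepts achieves it. Several questions remain.

Theorem 1.1 assumes exact consistency, while Theorem 1.2 chooses the order of the examples. How many mistakes must a $k$-forgetful learner make on uniformly random examples?

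The learner of Theorem 1.3 is slow. Can a consistent learner for polynomial-size circuits have both its state and its time per trial bounded by $2^{(1-\varepsilon)n}$, for some $\varepsilon>0$?

Finally, subcubes can be learned consistently with $O(n)$ bits, while differences of two subcubes need exponentially many. Is there a combinatorial parameter that determines which classes have consistent learners with polynomial state?

## APPENDIX

## A. DERIVATION OF THE INFORMATION BOUND

**REMINDER OF LEMMA 2.1.** *If $Y_1,\dots,Y_m$ are independent and $\sigma$ takes at most $e^{2s}$ values, then the distances $\Delta_i=\mathrm{TV}((Y_i,\sigma),(Y_i',\sigma))$ have average at most $\sqrt{s/m}$.*

PROOF. Measure entropy and mutual information in nats. By independence and the subadditivity of conditional entropy,
$$\sum_iI(Y_i;\sigma)=H(Y_1,\dots,Y_m)-\sum_iH(Y_i\mid\sigma)\le I(Y_1,\dots,Y_m;\sigma)\le H(\sigma)\le2s .$$

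Pinsker's inequality [6] states that $\mathrm{TV}(P,Q)\le\sqrt{D(P\|Q)/2}$. Applied to the law of $(Y_i,\sigma)$ and the product of its marginals, it gives $\Delta_i\le\sqrt{I(Y_i;\sigma)/2}$. By the concavity of the square root,
$$\frac1m\sum_i\Delta_i\le\sqrt{\frac1{2m}\sum_iI(Y_i;\sigma)}\le\sqrt{\frac sm}.$$

The statement about the functions $F_i$ follows, because the expectations of a $[0,1]$-valued function under two distributions differ by at most their total variation distance. □
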